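# Stochastic Games with Generalized Mean-Payoff Objectives and Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a turn-based stochastic game, an action of the adversary selects a probability distribution over states. A controller that observes only states sees a sample of this distribution, but not the action. We ask what this costs a finite-memory controller that must keep several long-run averages nonnegative. With visible actions, such games are determined under finite-memory strategies and the value problem is coNP-complete. We show that both facts survive hiding if, at each state of the adversary, every affine combination of the available distributions that is a distribution is also a convex combination. The condition is exact: every set of distributions that violates it occurs in an undetermined game. In general the value problem is complete for the universal theory of the reals, for controllers whose memory is updated at random and is visible to the adversary. Hardness also holds for deterministic updates and for pure strategies. Moreover, winning can require doubly exponential memory. Both lower bounds need only one adversary state, whose actions all have the same support. The results apply to robust Markov decision processes with polytopic uncertainty. They also show that the determinacy and memory theorems of Chatterjee and Doyen (LICS 2016) fail under the state-based definition of strategies given in that paper.

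## 1 Introduction

A controller for a reactive system often has to meet several long-run requirements at once, such as bounds on average delay and on average consumption. If the environment is partly adversarial and partly random, its synthesis is a stochastic game between player Max (the controller, he) and player Min (the environment, she). The requirements form a conjunction of mean-payoff conditions, called a *generalized mean-payoff objective*. The strategies that can be implemented as automata are those with finite memory.

*Visible and hidden actions.* Turn-based stochastic games are presented in two ways. In a game graph, a player chooses the next vertex, so the opponent sees the choice. In the action-based presentation, a player chooses an action and the next state is drawn from its distribution. If strategies read only states, then Min's actions are hidden whenever their supports overlap. This is the situation in a robust Markov decision process (MDP), where the controller does not see which transition probabilities the environment has picked [6].

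Chatterjee and Doyen [5] describe their games as game graphs, but define them with actions and with strategies that read only states. Their proof of determinacy lets Max remember the last action of Min. We ask whether this information matters and, if it does, what the theory looks like without it.

*An example.* In each round Min tosses one of two coins, with head probabilities $1/3$ and $2/3$. Max sees the outcome $h\in\{0,1\}$ and names a number $y\in\{1/3,2/3\}$. The reward is $(y-h,\,h-y)$, and both averages must be nonnegative.

If Max saw the coin, he would win by naming its bias. He also beats any given finite-memory strategy of Min by imitating it. However, none of his finite-memory strategies is winning. The recurrent classes of his memory are the same for both coins. Against the first coin he must always name $1/3$ in such a class, and against the second he must always name $2/3$. So the player who fixes a finite-memory strategy first loses.

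*Computational questions.* The *value problem* asks whether finite-memory strategies of Max can guarantee the objective with probability at least a given threshold (in the sense of a supremum). We study when games with hidden actions are determined, how hard their value problem is, and how much memory Max needs.

*Previous results.*

1. *Non-stochastic games and MDPs.* Under finite memory, the problem is coNP-complete for non-stochastic games [20], and solvable in polynomial time for MDPs [5].
2. *Stochastic games.* In [5] it is stated that the games are determined under finite memory, with pure memoryless optimal strategies for Min (Theorems 1 and 4). It is also stated that the value problem is coNP-complete (Theorem 5) and that exponential memory suffices (Theorems 2 and 6).
3. *Memory.* Gimbert and Kelmendi [10] transfer finite-memory strategies from MDPs to games for a large class of objectives. Dantam and Mayr [8] prove an exponential lower bound for strict mean-payoff thresholds, even with private memory. In both works Max sees Min's choices.
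4. *Robust MDPs.* With a single mean-payoff objective, polytopic robust MDPs reduce to turn-based games. Memoryless strategies suffice, and the problem is in NP ∩ coNP [6].

*Our contributions.* Call a finite set of distributions *saturated* if every distribution in its affine hull lies in its convex hull. Informally, Min would gain nothing by mixing her actions with negative probabilities.

1. *Determinacy (Theorem 2).* If Min's distributions are saturated at every state, then the game is determined under finite memory. In that case Min has a pure memoryless optimal strategy, pure strategies give Max the full finite-memory value, and the value problem is coNP-complete. Conversely, every unsaturated set occurs in a game with lower value 0 and upper value 1.
2. *Complexity (Theorem 3).* For arbitrary games, the value problem is $\forall\mathbb R$-complete when Max may update his memory at random and Min sees this memory. It is $\forall\mathbb R$-hard for the deterministic-update strategies of [5] and for pure strategies. For these two classes we prove no upper bound outside saturated games.
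3. *Memory (Theorem 4).* Some games that Max wins with finite memory require doubly exponential memory, for all three classes of strategies.

Both lower bounds hold with one state for Min. With the definitions of [5, Section 2], Theorems 1, 2, 4 and 6 of that paper are therefore false, and its Theorem 5 is false unless $\mathrm{NP}=\exists\mathbb R$. Our counterexamples do not concern game graphs, which are saturated.

*Key technical insights.*

- Finite-memory winning reduces to keeping a vector bounded in a non-stochastic game in which Max has infinitely many moves. We show that Max succeeds in some part of this game unless there is a lexicographic affine *ranking* of polynomial size (Theorem 1). Rankings take the place of Min's memoryless strategies as certificates.
- If an average must be exactly zero under several hidden actions, then it stays zero under their affine combinations (Lemma 5). This explains the role of saturation.
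- Different dimensions can be made tight on different actions. Linear dependencies among the actions then impose bilinear constraints on Max (Lemma 6).

*Related works.* Describing a strategy by a set of promised payoff vectors goes back to Abreu, Pearce and Stacchetti [1], and is used with random memory updates in [3]. The proof of Theorem 1 combines edge induction [13, 20] and the circulation decomposition of Kosaraju and Sullivan [14] with a compactness argument. Its rankings resemble the perfect half spaces of [7]. The coin example is a form of the Hellman–Cover observation that finite memory cannot test hypotheses without error [11].

The winning strategy in Lemma 6 is Blackwell's [4]. Lehrer and Solan [15] study approximate approachability by automata, and Mannor and Tsitsiklis [16] show that deciding approachability is NP-hard. Our reduction uses repeated squaring and a separation bound in the manner of [19].

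## 2 Definitions

**Distributions.** We write $\Delta(S)$ for the set of distributions on a finite set $S$, and $\mathbf 1_t$ for a unit vector. For a scalar or vector function $u$ on $S$, let $p\cdot u=\sum_t p(t)u(t)$. Inequalities between vectors are componentwise unless marked lexicographic. For a set $P$ of distributions, $T(P)$ is the union of their supports.

**Games and objectives.** A game $G$ has a finite set of states $S=S_{\max}\uplus S_{\min}$ and a reward function $r:S\to\mathbb Q^k$. Each state $s$ has a nonempty finite set $P_s\subseteq\Delta(S)$ of rational distributions, called its *actions*. The owner of $s$ chooses an action, and the next state is drawn from it. Numbers are encoded in binary. The objective of Max is
$$\Omega=\Big\{s_0s_1\dots\ \Big|\ \liminf_{n\to\infty}\tfrac1n\textstyle\sum_{i<n}r_j(s_i)\ge0\ \text{ for } j=1,\dots,k\Big\}.$$
A robust MDP with an uncertainty polytope for each state–action pair is such a game. Each pair is a state of Min, whose actions are the vertices of the polytope.

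**Strategies.** A finite-memory strategy $\sigma$ of Max has a finite memory set $M$ and an initial memory value. In a *configuration* $(s,m)$ with $s\in S_{\max}$, it plays a mixed action that depends on $(s,m)$. After any transition from $s$ to $t$, it draws the new memory value from a distribution that depends only on $(s,m,t)$. In particular, it does not see Min's action.

We distinguish three classes:

- $\mathsf{sto}$ consists of all these strategies;
- $\mathsf{det}$ consists of those with deterministic updates, which are the finite-memory strategies of [5] (up to storing the current state in the memory);
- $\mathsf{pure}$ consists of those with deterministic updates and deterministic actions.

Fixing $\sigma$ gives a finite MDP $G_\sigma$ for Min on $S\times M$. Thus Min sees the memory. For $\sigma\in\mathsf{det}$ she could compute it anyway.

**Values.** For each class $X$, let
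$$v^X(s)=\sup_{\sigma\in X}\ \inf_{\pi}\ \mathbb P_s^{\sigma,\pi}(\Omega),$$
where $\pi$ ranges over Min's strategies in $G_\sigma$. Memoryless strategies are optimal for her in this finite MDP, so $v^{\mathsf{det}}$ is the finite-memory value of [5]. Clearly $v^{\mathsf{pure}}\le v^{\mathsf{det}}\le v^{\mathsf{sto}}$.

The *upper value* is $\bar v(s)=\inf_\pi\sup_\sigma\mathbb P_s^{\sigma,\pi}(\Omega)$, where both players use finite-memory strategies with deterministic updates. The game is *determined* if $v^{\mathsf{det}}=\bar v$. The *value problem* for $X$ asks whether $v^X(s)\ge\theta$ for a given rational $\theta$.

**Saturation.** A finite set $P\subseteq\Delta(S)$ is *saturated* if $\operatorname{aff}(P)\cap\Delta(S)=\operatorname{conv}(P)$. A game is saturated if $P_s$ is saturated for all $s\in S_{\min}$.

For example, $P$ is saturated if each of its actions has a successor that no other action has. This includes game graphs. A set of at least two distributions that all have the same support is never saturated.

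**The class $\forall\mathbb R$.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. We have $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$. A problem is in $\exists\mathbb R$ if its positive instances have certificates of polynomially many real numbers that a real RAM verifies in polynomial time [9].

**Standard facts.** We use two facts from [17] and a consequence of Azuma's inequality.

- **(F1)** Consider a finite strongly connected MDP for Min with a scalar reward $\rho$. Either she has a memoryless strategy under which the average reward converges almost surely to a negative number, from every state, or there is a function $x$ with $p\cdot x\le x(c)+\rho(c)$ for all states $c$ and all actions $p$ at $c$.
- **(F2)** In a finite irreducible Markov chain, averages converge almost surely to their stationary mean. If $\rho$ has stationary mean zero, then the equation $z(c)=\rho(c)+\mathbb E[z(c')\mid c]$ has a solution, where $c'$ is the next state.
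- **(F3)** If bounded random variables have nonnegative expectations conditionally on the past, then their averages have a nonnegative $\liminf$ almost surely.

In (F1) and (F2), the solutions can be chosen rational if the data are rational.

## 3 Invariants and Rankings under Finite-Memory Strategies

We first characterize the finite-memory values of arbitrary games. Throughout this section, $\mathbb F$ is $\mathbb Q$ or $\mathbb R$.

*Key idea.* At each step Max credits himself with an amount that depends only on the observed successor. The amounts must not overestimate the reward in expectation, whichever action was played. He then tries to keep their sum bounded along every path.

### 3.1 Invariants

A *move* at $s$ is a singleton $\{p\}\subseteq P_s$ if $s\in S_{\max}$, and is the whole set $P_s$ if $s\in S_{\min}$. A *transfer* at $s$ is a move $P$ together with vectors $e_t\in\mathbb R^k$, for $t\in T(P)$, such that
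$$p\cdot e\le r(s)\qquad\text{for all }p\in P.$$
Its *edges* are the triples $(s,e_t,t)$, and $e_t$ is the *weight* of such an edge.

For $V\subseteq S\times\mathbb R^k$, write $V_t=\{x\mid(t,x)\in V\}$. An *invariant* is a nonempty finite set $V$ in which every $(s,x)$ is assigned a transfer $(P,e)$ at $s$ with
$$x+e_t\in\operatorname{conv}V_t\qquad\text{for all }t\in T(P).$$
Its *domain* is $\{s\mid V_s\ne\emptyset\}$. A transfer or an invariant is *over* $\mathbb F$ if all its vectors lie in $\mathbb F^k$.

**Lemma 1.**

1. *From an invariant with domain $D$, one obtains a strategy in $\mathsf{sto}$ that stays in $D$ and wins almost surely from each of its configurations. If the invariant is over $\mathbb Q$, the strategy can be chosen pure.*
2. *Let $\sigma\in\mathsf{sto}$, and let $C$ be a bottom strongly connected component (SCC) of $G_\sigma$. Either Min can violate $\Omega$ almost surely from every configuration of $C$, or there is an invariant whose domain consists of states that occur in $C$. It can be chosen over $\mathbb Q$ if the probabilities of $\sigma$ are rational.*

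*Proof.* (1) Max stores a point $(s,x)\in V$ and, if $s$ is his state, plays the action of its transfer. On seeing $t$, he draws the next point of $V_t$ with mean $x+e_t$. In the rational case, $x+e_t$ is the average of a finite list of points of $V_t$, with repetitions. He then cycles through this list instead, using one pointer for each triple $(s,x,t)$.

Let $(s_i,x_i)$ be the successive points, and let $w_i$ be the weight of the edge taken at step $i$. Then
$$\sum_{i<n}r(s_i)=\sum_{i<n}\big(r(s_i)-w_i\big)+\sum_{i<n}(x_i+w_i-x_{i+1})+x_n-x_0 .$$
The terms of the first sum have nonnegative conditional expectation. The second sum is a martingale with bounded increments in the randomized case, and is bounded in the pure case. We conclude by (F3).

(2) Apply (F1) to $C$ in each dimension. If Min cannot violate $\Omega$, we obtain a function $x:C\to\mathbb R^k$. Fix $(s,m)\in C$, and let $\bar x_t$ be the expected value of $x$ at the next configuration, given that the next state is $t$. This vector does not depend on the action played.

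If $s\in S_{\min}$, put $x(s,m)$ into $V_s$, with the transfer $e_t=\bar x_t-x(s,m)$.

If $s\in S_{\max}$, let $\sigma$ play $p$ with probability $\alpha_p$. By (F1), the vector
$$d=x(s,m)+r(s)-\sum_p\alpha_p\,p\cdot\bar x$$
is nonnegative. For each $p$ with $\alpha_p>0$, put $x_p=p\cdot\bar x-r(s)+d$ into $V_s$, with the move $\{p\}$ and $e_t=\bar x_t-x_p$. This is a transfer because $p\cdot e=r(s)-d$. Moreover $\sum_p\alpha_px_p=x(s,m)$.

In both cases $x(s,m)\in\operatorname{conv}V_s$. Since $C$ is closed, every $\bar x_t$ lies in $\operatorname{conv}V_t$, and $V$ is an invariant. ∎

### 3.2 Rankings

A *ranking* assigns to each state $s$ an affine map $\operatorname{rk}_s(x)=\Lambda_sx+b_s$ from $\mathbb R^k$ to $\mathbb R^{2k+1}$, with real coefficients. Let $\ell(s,t)$ be the number of initial rows on which $\Lambda_s$ and $\Lambda_t$ agree. An edge $(s,w,t)$ is *decreasing* if the first $\ell(s,t)$ entries of
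$$\Lambda_sw+b_t-b_s$$
form a lexicographically negative vector. In that case $\operatorname{rk}_t(x+w)<_{\rm lex}\operatorname{rk}_s(x)$ for every $x$.

A transfer $(P,e)$ at $s$ is *inside* a set $U\subseteq S$ if $s\in U$ and $T(P)\subseteq U$. A ranking *refutes $U$ over $\mathbb F$* if every transfer over $\mathbb F$ inside $U$ has a decreasing edge.

**Theorem 1.** *For every game and every $U\subseteq S$, exactly one of the following holds: there is an invariant over $\mathbb F$ with domain contained in $U$, or there is a ranking that refutes $U$ over $\mathbb F$.*

*Proof.* Suppose that both exist, and choose $(s,x)\in V$ of lexicographically least rank. Its transfer has a decreasing edge $(s,e_t,t)$. But $x+e_t$ is a convex combination of points of $V_t$, and $\operatorname{rk}_t$ is affine. Hence $\operatorname{rk}_t(x+e_t)\ge_{\rm lex}\operatorname{rk}_s(x)$, a contradiction.

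We show in three steps that one of the two exists. An *option* is a nonempty finite set of edges with a common source and with weights in $\mathbb F^k$. Transfers are options, and invariants for a family of options are defined as for transfers. A *selector* chooses one edge from each option. A *zero circulation* is a nonempty, finite, strongly connected set of edges with positive real multiplicities, such that inflow equals outflow at each state and the total weight is zero.

*Finite families.* We claim that a finite family of options has an invariant over $\mathbb F$ if the edges of every selector contain a zero circulation. We use induction on the sum of $|f|-1$ over the options $f$.

Suppose first that every option is a single edge, and take a zero circulation. Its multiplicities can be chosen in $\mathbb F$, since they are a positive solution of a linear system over $\mathbb F$. Normalize them at each source to probabilities $\alpha_{(s,w,t)}$. This gives an irreducible Markov chain with mean weight zero. By (F2), there are vectors $z_s$ with
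$$z_s=\sum_{(s,w,t)}\alpha_{(s,w,t)}\,(z_t-w).$$
For each edge $(s,w,t)$ of the circulation, put the point $z_t-w$ into $V_s$ and assign that edge to it. Since $z_t\in\operatorname{conv}V_t$, this is an invariant.

Otherwise, split some option $f$, with source $s$, into two nonempty parts $f^0$ and $f^1$. Replacing $f$ by $f^i$ preserves the hypothesis, so we obtain invariants $V^0$ and $V^1$. Let $X^i\subseteq V^i_s$ be the set of points that are assigned $f^i$. If $X^i$ is empty, then $V^i$ is an invariant for the original family. If neither is empty, define, using Minkowski sums,
$$V_t=(V^0_t+X^1)\ \cup\ (V^1_t+X^0).$$
By symmetry it suffices to consider a point $x^0+x^1$ with $x^0\in V_t^0$ and $x^1\in X^1$. Along each edge $(t,w,t')$ of the option of $x^0$, we have $x^0+w+x^1\in\operatorname{conv}(V^0_{t'}+X^1)$. If this option is not $f^0$, we keep it. If it is $f^0$, then $x^0\in X^0$ and we assign $f$. This is correct because each edge $(s,w,t')$ of $f^1$ satisfies $x^0+(x^1+w)\in\operatorname{conv}(X^0+V^1_{t'})$.

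*Compactness.* Assume that there is no invariant over $\mathbb F$ with domain in $U$. By the claim, every finite family of transfers over $\mathbb F$ inside $U$ has a selector with no zero circulation. Each transfer has finitely many edges, and zero circulations are finite. By Tychonoff's theorem, there is a selector for all these transfers whose edge set $E$ has no zero circulation.

*Construction of the ranking.* We prove the following by induction on $d$. If $E$ has no zero circulation and the weights of its closed walks span a space of dimension at most $d$, then $2d+1$ rows suffice to make every edge of $E$ decreasing. The case $d=k$ gives the theorem.

The first row has zero linear part. Its constants number the SCCs of $E$ so that all edges between different SCCs are decreasing. If $d=0$ we are done, since a closed walk would be a zero circulation.

Otherwise consider an SCC $C$ that contains an edge, and let $K$ be the convex cone generated by the weights of the closed walks in $C$. This cone is not a linear subspace. Indeed, let $w$ be the weight of a closed walk through all states of $C$. If $-w\in K$, then adding closed walks to this one, with suitable multiplicities, gives a zero circulation.

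Hence there is a linear form $\lambda$ that is nonpositive on $K$ and not identically zero on $K$. Fix $s_0\in C$, and let $\gamma_s$ be the supremum of the $\lambda$-weights of the walks in $C$ from $s$ to $s_0$. It is finite, because $s$ is reachable from $s_0$ and closed walks have nonpositive $\lambda$-weight. Every edge $(s,w,t)$ in $C$ satisfies
$$\lambda(w)+\gamma_t\le\gamma_s .$$
Take $\lambda(x)+\gamma_s$ as the second row on $C$. The edges for which the inequality is strict are now decreasing. Closed walks made of the other edges of $C$ have $\lambda$-weight zero, so their weights span a space of dimension at most $d-1$. The induction hypothesis provides the remaining rows on $C$. All unspecified rows are set to zero. ∎

### 3.3 Values

Call $u:S\to[0,1]$ *superharmonic* if $p\cdot u\le u(s)$ holds for all actions $p$ at each state $s$ of Max, and for at least one action at each state $s$ of Min. Let $G^u$ be the game in which Min keeps only the actions that satisfy this inequality.

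**Lemma 2.**

1. *If $u$ is superharmonic and $G^u$ has no invariant with domain in $\{u<1\}$, then $v^{\mathsf{sto}}\le u$.*
2. *Let $(X,\mathbb F)$ be $(\mathsf{sto},\mathbb R)$ or $(\mathsf{pure},\mathbb Q)$, and let $u=v^X$. Then $u(s)$ equals $\max_{p\in P_s}p\cdot u$ at the states of Max and $\min_{p\in P_s}p\cdot u$ at the states of Min. Moreover, $G^u$ has no invariant over $\mathbb F$ with domain in $\{u<1\}$.*

*Proof.* (1) Fix $\sigma$. Min plays uniformly in $G^u$ until the play reaches a bottom SCC of $(G^u)_\sigma$, which happens almost surely. The function $u$ is constant on such a component, since the successors of a configuration that minimizes $u$ also minimize it. If the constant is below 1, she can then violate $\Omega$ almost surely, by Lemma 1(2). Along the play $u$ is a supermartingale. So from $s$, a component with $u=1$ is reached with probability at most $u(s)$.

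(2) The equations hold because $\Omega$ ignores prefixes, and after one step each player can switch to a nearly optimal strategy for the observed successor.

Suppose that there is an invariant over $\mathbb F$. Let $c<1$ be the least value of $u$ on its domain, and let $D$ be the part of the domain where $u=c$. The moves of the invariant at states of $D$ stay in $D$, so its restriction to $D$ is again an invariant of $G^u$. Let $\sigma_D\in X$ be the strategy given by Lemma 1(1).

Call an action of Min at a state of $D$ a *deviation* if it is not in $G^u$. Choose $0<\eta\le1-c$ such that every deviation $p$ satisfies $p\cdot u\ge c+\eta$. A deviation leaves $D$ with positive probability. Conditionally on leaving, the expected value of $u$ at the next state is at least $c+\eta$.

In $G$, let Max follow $\sigma_D$ while the play is in $D$, restarting it whenever he sees a successor in $D$ that is impossible in $G^u$. When the play leaves $D$, he switches to an $\eta/2$-optimal strategy. This strategy is in $X$.

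Almost every play that stays in $D$ contains only finitely many deviations. Since $\sigma_D$ wins from each of its configurations, almost every such play is winning. Thus Max guarantees probability at least $c+\eta/2$ from $D$, which contradicts $u=c$ on $D$. ∎

## 4 Determinacy with Hidden Actions

### 4.1 Saturated games

We turn a ranking into a memoryless strategy for Min. Saturation is used through a lexicographic form of Farkas' lemma (see [2] for such forms). Given a real matrix $\Lambda$ with $k$ columns, write $w\preceq w'$ if $\Lambda w\le_{\rm lex}\Lambda w'$. This is a total preorder on $\mathbb R^k$, compatible with sums and positive multiples.

**Lemma 3.** *Let $P$ be a saturated set of rational distributions, and let $d_t\in\mathbb Q^k$, for $t\in T(P)$, satisfy $p\cdot d\succeq0$ for all $p\in P$. Then there are rational vectors $y_t\succeq0$ with $p\cdot y=p\cdot d$ for all $p\in P$.*

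*Proof.* Let $H$ be the linear span of $P$. By saturation, the nonnegative vectors of $H$ form the cone generated by $P$. Let $\lambda_\varepsilon$ be the sum over $i$ of $\varepsilon^i$ times the $i$-th row of $\Lambda$. For all small $\varepsilon>0$, the linear form $q\mapsto\lambda_\varepsilon(q\cdot d)$ on $H$ is nonnegative on this cone.

By the theorems of Farkas and Carathéodory, it is a nonnegative combination of coordinate forms $q\mapsto q(t)$, $t\in I$, that make up a basis of the dual of $H$. One set $I$ serves for a sequence $\varepsilon\to0$.

Since these forms are a basis, there are unique rational vectors $y_t$, $t\in I$, with $q\cdot d=\sum_{t\in I}q(t)y_t$ for all $q\in H$. The nonnegative coefficients above are therefore the numbers $\lambda_\varepsilon(y_t)$. Letting $\varepsilon\to0$ gives $y_t\succeq0$. Set $y_t=0$ outside $I$. ∎

**Lemma 4.** *In a saturated game, Min has a pure memoryless strategy against which every strategy in $\mathsf{sto}$ wins with probability at most $v^{\mathsf{pure}}(s)$, from every state $s$.*

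*Proof.* Let $u=v^{\mathsf{pure}}$ and $U=\{u<1\}$. By Lemma 2(2) and Theorem 1, some ranking refutes $U$ over $\mathbb Q$ in $G^u$.

*Choice of an action.* Fix a state $s\in U$ of Min, and let $P$ be her set of actions at $s$ in $G^u$. It consists of the minimizers of $p\cdot u$ in $P_s$. It is saturated, because a distribution in $\operatorname{aff}(P)$ lies in $\operatorname{conv}(P_s)$ and attains the minimum.

We claim that some $p\in P$ either has a successor outside $U$, or is such that every rational transfer for $\{p\}$ has a decreasing edge. Suppose not. Then $T(P)\subseteq U$, and each $p\in P$ has rational vectors $e^p_t$, defined on its support, with $p\cdot e^p\le r(s)$ and with no decreasing edge.

Let $\preceq$ be the preorder defined by $\Lambda_s$. Choose $w_t$ to be $\preceq$-least among the vectors $e_t^p$ with $p(t)>0$. Choose $\rho$ to be $\preceq$-greatest among the vectors $p\cdot e^p$. Then $\rho\le r(s)$, and $p\cdot w\preceq\rho$ for all $p\in P$.

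Lemma 3 with $d_t=\rho-w_t$ gives rational $y_t\succeq0$ with $p\cdot(w+y)=\rho$ for all $p\in P$. So $w+y$ is a rational transfer for $P$. Its edges are not decreasing, because the edges $(s,w_t,t)$ are not and $w_t+y_t\succeq w_t$. This contradiction proves the claim.

*The resulting MDP.* Let $\pi$ choose these actions in $U$, and any action of $G^u$ elsewhere. In the MDP obtained by fixing $\pi$, the function $u$ is superharmonic and the ranking refutes $U$ over $\mathbb Q$. By Theorem 1, this MDP has no rational invariant with domain in $U$.

It has no real one either. Otherwise Lemma 1(1) gives a winning strategy that stays in $U$. Consider the state–action frequencies of one of its recurrent classes. They have strongly connected support, conserve flow, and give a nonnegative mean reward. These conditions are linear with rational coefficients, so they have a rational solution with the same support. The memoryless strategy that plays in proportion to this solution wins on its support. Lemma 1(2) then gives a rational invariant, a contradiction.

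Lemma 2(1), applied to the MDP, completes the proof. ∎

### 4.2 Unsaturated games

All our lower bounds use games of the following shape.

*Round games.* Min has a single state, the *hub*, with a set $P$ of actions on a set $T$ of *outcomes*. Each outcome $t$ is a state of Max, where he chooses a vector $y$ from a finite set $Y_t\subseteq\mathbb Q^d$. The play then visits a state $(t,y)$ and returns to the hub.

Rewards are given by a list of *constraints* $(\ell,g)$, where $\ell$ is a rational linear form on $\mathbb R^d$ and $g:T\to\mathbb Q$. Each constraint contributes two dimensions, with rewards
$$g(t)+\ell(y)\qquad\text{and}\qquad g(t)-\ell(y)$$
at the state $(t,y)$. All other rewards are zero. We require that the forms $\ell$ span the dual of $\mathbb R^d$. We also require a distribution $p_0\in\operatorname{conv}P$ with support $T$ such that $p_0\cdot g=0$ for every constraint.

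**Lemma 5.** *Suppose that a strategy in $\mathsf{sto}$ with memory $M$ guarantees a positive probability of winning from the hub of a round game. Then there is a set of at most $|M|$ tuples $\beta\in(\mathbb R^d)^T$ with the following properties.*

1. *Every tuple satisfies $p_0\cdot\beta=0$. It also satisfies $\ell(p\cdot\beta)=0$ for every $p\in P$ and every constraint $(\ell,g)$ with $p\cdot g=0$.*
2. *For every linear form $\varphi$, some tuple satisfies $\varphi(\beta_t)\le\max_{y\in Y_t}\varphi(y)$ for all $t\in T$.*

*Proof.* Consider the Markov chain of the memory values at the hub when Min always plays $p_0$. Given the memory value $m$ and the outcome $t$, the rest of the round does not depend on her action. Therefore each recurrent class of this chain remains closed and irreducible under every *full* strategy, meaning one that assigns to each $m$ a distribution in $\operatorname{conv}P$ with support $T$.

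There is a class $C$ on which every full strategy gives nonnegative mean rewards. Otherwise Min could wait for a class to be reached and then violate $\Omega$ almost surely.

Let $y(m,t)\in\operatorname{conv}Y_t$ be the expected choice of Max, and let $m'$ be the next memory value at the hub. Under $p_0$ every $g$ has mean zero. Hence every $\ell(y)$ has mean zero on $C$, and so does $y$. By (F2), there is $z:C\to\mathbb R^d$ such that the tuples
$$\beta^m_t=y(m,t)+\mathbb E[z(m')\mid m,t]-z(m),\qquad m\in C,$$
satisfy $p_0\cdot\beta^m=0$. Under every full strategy, $y$ and $\beta$ have the same stationary mean.

Now let $p\cdot g=0$, and let Min play $(p_0+p)/2$ at one memory value $m\in C$ and $p_0$ at all others. The mean of $g$ is still zero, so the mean of $\ell(y)$ must be zero. This mean is a positive multiple of $\ell(p\cdot\beta^m)$, which proves (1).

For (2), choose $m\in C$ that maximizes $\varphi(z(m))$. Then $\varphi(\beta^m_t)\le\varphi(y(m,t))$ for all $t$. ∎

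**Theorem 2.**

1. *In every saturated game, $v^{\mathsf{pure}}=v^{\mathsf{det}}=v^{\mathsf{sto}}=\bar v$, and Min has a pure memoryless strategy that is optimal against finite-memory strategies. The value problem for saturated games is coNP-complete.*
2. *For every unsaturated finite set $P$ of rational distributions, there is a game in which Min has a single state $s$, with $P_s=P$, such that $v^{\mathsf{sto}}(s)=0$ and $\bar v(s)=1$.*

*Proof.* (1) Lemma 4 gives $v^{\mathsf{sto}}\le v^{\mathsf{pure}}$ and $\bar v\le v^{\mathsf{pure}}$, and the converse inequalities are immediate. To certify that the value is below a threshold, guess Min's memoryless strategy. The finite-memory value problem of the resulting MDP is solvable in polynomial time [5, Theorem 3]. Hardness holds already for non-stochastic games [20].

(2) Take the round game with $T=T(P)$ and
$$Y_t=\{p-\mathbf 1_t\mid p\in P\}\subseteq\mathbb Q^T .$$
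It has one constraint $(\ell,0)$ for each coordinate $\ell$, and $p_0$ is the average of $P$.

Against a finite-memory strategy of Min with deterministic updates, Max simulates her memory. In each round he chooses $p$ with the same probabilities as she does, independently of the outcome. The reward of each round has conditional mean zero, so $\bar v(s)=1$ by (F3).

Since $P$ is not saturated, there is a distribution $q\in\operatorname{aff}(P)\setminus\operatorname{conv}(P)$. Choose a linear form $\varphi$ with $\varphi(q)>\max_{p\in P}\varphi(p)$. Suppose that $v^{\mathsf{sto}}(s)>0$, and take the tuple $\beta$ that Lemma 5 provides for $\varphi$. It satisfies $p\cdot\beta=0$ for all $p\in P$, and hence $q\cdot\beta=0$. Thus
$$0=\sum_tq(t)\,\varphi(\beta_t)\le\max_{p\in P}\varphi(p)-\varphi(q)<0,$$
a contradiction. ∎

## 5 Complexity and Memory with Hidden Actions

### 5.1 Simulation of bilinear systems

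Let $B_0,\dots,B_N$ be rational $n\times n$ matrices, with $n\ge2$. For $\lambda,q$ in the probability simplex $\Delta_n\subseteq\mathbb R^n$, write $B_i(\lambda,q)=\lambda^{\top}B_iq$, and let
$$\Phi(\lambda,q)=B_0(\lambda,q)+\sum_{i=1}^N|B_i(\lambda,q)| .$$
A vector $x\in\mathbb R^N$ *covers* $\lambda$ if $B_0(\lambda,q)+\sum_ix_iB_i(\lambda,q)\ge0$ for all $q\in\Delta_n$.

**Lemma 6.** *From $B_0,\dots,B_N$ one can construct in polynomial time a round game, in which all actions of Min have the same support, with the following properties.*

1. *If $\Phi>0$ on $\Delta_n\times\Delta_n$, then Max wins almost surely from the hub with a strategy in $\mathsf{pure}$.*
2. *If a strategy in $\mathsf{sto}$ with memory $M$ guarantees a positive probability of winning from the hub, then some set of at most $|M|$ vectors covers all $\lambda\in\Delta_n$.*

*Key ideas.* We confine each entry $\beta_t$ of a tuple from Lemma 5 to a subspace $W_t$. The subspaces are arranged so that the equation $\sum_t\beta_t=0$ forces the same vector $x$ to be used for every outcome. In effect, Max has to commit to $x$ before he sees the outcome.

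*Proof.* We give the construction, and then prove (2) and (1).

*Actions.* Let $T=\{1,\dots,n\}\cup\{\ast,\circ\}$. Set $\epsilon_t=1$ for $t\le n$, and $\epsilon_\ast=\epsilon_\circ=-1$. Min has the uniform action $p_0$. For each $a\in T$ she also has an action $p_a$, obtained by normalizing the weights $1+\epsilon_a/2$ on $a$ and $1$ on all other outcomes. For every scalar or vector function $f$ with $\sum_tf(t)=0$,
$$p_0\cdot f=0,\qquad\text{and}\qquad p_a\cdot f\ \text{ is a positive multiple of }\ \epsilon_af(a).\tag{$\star$}$$

*Subspaces.* The choices of Max lie in $W=(\mathbb R^N)^n\times\mathbb R^n$. We call the first $n$ blocks *auxiliary* and the last one the *payoff* block.

For $t\le n$ and $x\in\mathbb R^N$, let $\beta_t(x)\in W$ have $x$ in auxiliary block $t$, zero in the other auxiliary blocks, and $-\sum_ix_iB_i\mathbf 1_t$ in the payoff block. Define:

- $W_t=\{\beta_t(x)\mid x\in\mathbb R^N\}$ for $t\le n$;
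- $W_\ast$ as the set of vectors whose auxiliary blocks are all equal;
- $W_\circ=\{0\}$.

Put $\beta_\ast(x)=-\sum_{t\le n}\beta_t(x)$ and $\beta_\circ(x)=0$. The tuples in $\prod_tW_t$ with sum zero are then exactly the tuples $\beta(x)$.

*Choices of Max.* For $t\le n$, let $c_t\in W$ have $B_0\mathbf 1_t$ in the payoff block and zero elsewhere. Let $c_\ast=c_\circ=0$. Fix an integer $R$ larger than $\|c_t\|_1+\|\beta_t(x)\|_1$ for all $t\in T$ and $x\in[-1,1]^N$.

For $t\le n$, the set $Y_t$ consists of $c_t$, the vectors $c_t\pm R\mathbf 1_j$ for auxiliary coordinates $j$, and the vectors $c_t-R\mathbf 1_j$ for payoff coordinates $j$. The sets $Y_\ast$ and $Y_\circ$ consist of the vectors $\pm R\mathbf 1_j$ for all coordinates $j$.

*Constraints.* For each $a\in T$, choose $g_a:T\to\mathbb Z$ with
$$\sum_tg_a(t)=0,\qquad g_a(a)=0,\qquad\epsilon_tg_a(t)\ge1\ \text{ for }t\ne a .$$
For instance, let $n^+$ and $n^-$ count the outcomes $t\neq a$ of each sign. Both are positive, and we take $g_a(t)=n^-$ or $g_a(t)=-n^+$ according to the sign.

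For each $\ell$ in a rational basis of the forms that vanish on $W_a$, include the constraint $(\ell,Kg_a)$. Here $K$ is a positive integer that bounds $|\ell(\beta_t(x))|$ for all these forms, all $t$, and all $x\in[-1,1]^N$. The forms span the dual of $W$ because $W_\circ=\{0\}$. This defines a round game of polynomial size.

*Proof of (2).* Consider a tuple $\beta$ from Lemma 5. It has sum zero. By $(\star)$ we have $p_a\cdot g_a=0$, and Lemma 5(1) together with $(\star)$ gives $\ell(\beta_a)=0$ for every form $\ell$ that vanishes on $W_a$. Hence $\beta=\beta(x)$ for some $x$.

Given $\lambda\in\Delta_n$, let $\varphi$ be the scalar product of $\lambda$ with the payoff block. Its maximum on $Y_t$, for $t\le n$, is $B_0(\lambda,\mathbf 1_t)$. By Lemma 5(2), one of the vectors $x$ satisfies
$$-\sum_ix_iB_i(\lambda,\mathbf 1_t)\le B_0(\lambda,\mathbf 1_t)\qquad\text{for all }t\le n .$$
This $x$ covers $\lambda$.

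*Proof of (1).* A *plan* consists of a vector $x\in[-1,1]^N$ and choices $y_t\in Y_t$ for all $t$. We claim that every nonzero linear form $\varphi$ on $W$ has a plan with
$$\varphi(y_t-\beta_t(x))>0\qquad\text{for all }t\in T .$$
Write $\varphi=\varphi^++\psi$, where $\varphi^+$ retains only the positive coefficients of $\varphi$ on the payoff block. If $\varphi^+=0$, take $x=0$. Otherwise normalize these coefficients to some $\lambda\in\Delta_n$. Since $\Phi(\lambda,\cdot)>0$, the minimax theorem gives $x\in[-1,1]^N$ with $\varphi^+(c_t-\beta_t(x))>0$ for all $t\le n$.

Let $y_t$ maximize $\varphi$ on $Y_t$. For $t\le n$,
$$\varphi(y_t-\beta_t(x))=\varphi^+(c_t-\beta_t(x))+\big[\psi(c_t-\beta_t(x))+R\|\psi\|_\infty\big].$$
Both terms are nonnegative. The first is positive if $\varphi^+\ne0$, and the second is positive if $\psi\ne0$. For $t\in\{\ast,\circ\}$ we have $\varphi(y_t)=R\|\varphi\|_\infty>\varphi(\beta_t(x))$. This proves the claim.

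By continuity and the compactness of the unit sphere, there are finitely many rational plans and a constant $\gamma>0$ such that every $\varphi$ has a plan among them with $\varphi(y_t-\beta_t(x))\ge\gamma\|\varphi\|_2$ for all $t$.

Max stores a vector $z\in W$, initially zero. At the hub he selects the plan for $\varphi=-\langle z,\cdot\rangle$. After outcome $t$ he plays $y_t$ and adds $w=y_t-\beta_t(x)$ to $z$. We have
$$\|z+w\|_2^2\le\|z\|_2^2-2\gamma\|z\|_2+\|w\|_2^2,$$
so $z$ stays bounded. Its coordinates have a fixed common denominator, so it takes finitely many values, and the strategy is in $\mathsf{pure}$.

In the two dimensions of a constraint $(\ell,Kg_a)$, the total reward is $\pm\ell(z)$ plus the sum over the rounds of
$$f(t)=Kg_a(t)\pm\ell(\beta_t(x)).$$
Here $x$ is fixed before the outcome $t$ is drawn. We have $\sum_tf(t)=0$ and $f(a)=0$, and the choice of $K$ gives $\epsilon_tf(t)\ge0$ for $t\neq a$. By $(\star)$, the expectation of $f$ is nonnegative under every action of Min. Max wins almost surely by (F3). ∎

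We apply Lemma 6 with the help of two elementary devices. Let $\Sigma_h=\{w\in\mathbb R^h\mid w\ge0,\ \sum_iw_i\le1\}$. After adding a slack coordinate, bi-affine functions on $\Sigma_h\times\Sigma_h$ become bilinear forms on $\Delta_{h+1}\times\Delta_{h+1}$. So we may specify the $B_i$ as bi-affine functions.

*Polarization.* Let $F_1,F_2,\dots$ be finitely many polynomials of degree at most 2 in variables $w$. Replace each monomial $w_iw_j$ by $w_i'w_j$. Add the functions $C(w_i'-w_i)$ for all $i$, where $C$ is the sum of the absolute values of all coefficients. The resulting bi-affine functions of $(w',w)$ vanish at $(w,w)$ if $w$ is a common zero of the $F_j$. For $w',w$ in the unit cube, the sum of their absolute values is at least $\sum_j|F_j(w)|$.

*Repeated squaring.* For $L\ge1$, let $\kappa=4^{-2^L}$. Consider the polynomials
$$Q_0=2^L(\eta_0-\tfrac14),\qquad Q_i=2^L(\eta_i-\eta_{i-1}^2)\quad(1\le i\le L).$$
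Their common zero is $\eta_i^*=4^{-2^i}$, whose coordinates sum to less than $1/2$. On the unit cube, $|\eta_i-\eta_i^*|\le|\eta_i-\eta_{i-1}^2|+2|\eta_{i-1}-\eta^*_{i-1}|$. Hence
$$\sum_i|Q_i(\eta)|\ge|\eta_L-\kappa| .\tag{$\star\star$}$$

### 5.2 Complexity of the value problem

**Theorem 3.** *The value problem for $\mathsf{sto}$ is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard for $\mathsf{det}$ and $\mathsf{pure}$ as well. Hardness holds for games in which Min has one state, whose actions all have the same support, under the promise that either Max wins almost surely with a strategy in $\mathsf{pure}$ or $v^{\mathsf{sto}}(s)=0$.*

*Proof.* We treat the two bounds in turn.

*Upper bound.* By Lemma 2 and Theorem 1, $v^{\mathsf{sto}}(s)<\theta$ holds if and only if there are a superharmonic function $u$ with $u(s)<\theta$ and a ranking that refutes $\{u<1\}$ over $\mathbb R$ in $G^u$. We guess $u$ and the ranking. It remains to certify, for each move inside $\{u<1\}$, that all its transfers have a decreasing edge.

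The transfers of a move form a polyhedron. A transfer $e$ has no decreasing edge if and only if, for each successor $t$, a certain list $g_{t,1}(e),\dots,g_{t,\ell_t}(e)$ of affine functions is lexicographically nonnegative. Call such a transfer a *solution*.

Maintain an index $i_t$ for each $t$, initially 1. Let $Z$ be the polyhedron of transfers that satisfy, for each $t$, the equations $g_{t,i}=0$ for $i<i_t$ and, if $i_t\le\ell_t$, the inequality $g_{t,i_t}\ge0$. Initially $Z$ contains all solutions. If some $g_{t,i_t}$ vanishes on $Z$, we increment $i_t$, and $Z$ still contains all solutions. If $Z$ is nonempty and no $g_{t,i_t}$ vanishes on it, then all of them are positive at a point of its relative interior, and this point is a solution.

So there is no solution if and only if $Z$ becomes empty after at most $(2k+1)|S|$ increments. Each increment, and the final emptiness, is certified by Farkas multipliers, which we also guess. A real RAM checks the whole certificate in polynomial time. Hence the complement of the value problem is in $\exists\mathbb R$.

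*Lower bound.* It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most 2 have a common zero in the unit ball [18]. Add one variable and the equation of the unit sphere. With $h$ variables in total, substitute $4h\xi_i-1$ for the $i$-th one. We obtain integer polynomials $f_j(\xi)$ of degree at most 2 whose common real zeros all lie in $[0,\frac1{2h}]^h$.

We use the following bound of Jeronimo and Perrucci [12, Theorem 1]. If an integer polynomial of degree $d$, with coefficients of at most $\tau$ bits, is positive on $\Sigma_h$, then its minimum there is at least
$$2^{-(\tau+1)d^{h+1}}\,d^{-(h+1)d^{h+1}} .$$
Applying it to $\sum_jf_j^2$, we compute a polynomially bounded $L$ with the following property: if the $f_j$ have no common zero, then $\sum_j|f_j|>\kappa=4^{-2^L}$ on $\Sigma_h$.

Take the variables $w=(\xi,\eta)\in\Sigma_{h+L+1}$. Let $B_1,\dots,B_N$ be the polarization of all the $f_j$ and $Q_i$, and let $B_0(w',w)=-\eta_L$.

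If the $f_j$ have no common zero, then $(\star\star)$ gives
$$\Phi\ \ge\ -\eta_L+|\eta_L-\kappa|+\sum_j|f_j(\xi)|\ >\ 0 .$$
By Lemma 6(1), Max wins almost surely with a pure strategy.

If $\xi$ is a common zero, then $w^*=(\xi,\eta^*)$ lies in $\Sigma_{h+L+1}$. At $(w^*,w^*)$ we have $B_0<0$ and $B_1=\dots=B_N=0$. So no vector covers $w^*$, and Lemma 6(2) shows that $v^{\mathsf{sto}}=0$ at the hub. ∎

### 5.3 Memory bounds

If Min has a single state and her actions are visible, then Max only has to remember her last action [5, Theorems 2 and 3]. With hidden actions, the memory grows from linear to doubly exponential.

**Theorem 4.** *For every $L\ge1$ there is a game of size polynomial in $L$, in which Min has one state whose actions all have the same support, such that the following hold from that state. Max wins almost surely with a strategy in $\mathsf{pure}$. Every strategy in $\mathsf{sto}$ that guarantees a positive probability of winning has at least $4^{2^L}/16$ memory values.*

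*Proof.* Take $\lambda=(\vartheta,\eta')$ and $q=(\zeta,\eta)$ in $\Sigma_{L+2}$. Let
$$B_0=\eta_L+\vartheta\,(\zeta-\tfrac14),\qquad B_1=\zeta-\tfrac14,$$
and let $B_2,\dots,B_N$ be the polarization of $Q_0,\dots,Q_L$ in the variables $(\eta',\eta)$. By $(\star\star)$,
$$\Phi\ \ge\ \eta_L+|\eta_L-\kappa|+(1-\vartheta)\,|\zeta-\tfrac14|\ \ge\ \kappa\ >\ 0 .$$
So Max wins the game of Lemma 6 with a pure strategy.

Suppose that $x$ covers $(\vartheta,\eta^*)$, where $0\le\vartheta\le1/2$. At the points $q=(\zeta,\eta^*)$, the functions $B_2,\dots,B_N$ vanish, and the covering condition becomes
$$\kappa+(\vartheta+x_1)(\zeta-\tfrac14)\ge0 .$$
Taking $\zeta=0$ and $\zeta=1/2$ gives $|\vartheta+x_1|\le4\kappa$. Thus the values of $\vartheta$ covered by one vector lie in an interval of length $8\kappa$. At least $1/(16\kappa)$ vectors are needed to cover $[0,1/2]$, and Lemma 6(2) gives the bound. ∎

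## 6 Conclusion

For finite-memory controllers with several mean-payoff requirements, it matters whether the adversary's actions can be seen. Saturation is the exact condition on her distributions that guarantees determinacy, and under it the value problem remains coNP-complete. Without it, the problem is $\forall\mathbb R$-complete for random memory updates that the adversary can see, and doubly exponential memory can be necessary. All our examples contain dimensions that leave no slack, so they concern meeting thresholds exactly.

Three questions remain open. In unsaturated games, we do not know whether the value problem is decidable for deterministic updates or for pure strategies. We have not treated random memory that is hidden from Min. Finally, the compactness step in Theorem 1 gives no explicit upper bound on memory, so we do not know whether the bound of Theorem 4 is tight.
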